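# A Short Convergence Proof for Extremum-Seeking LQR via One-Period Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the convergence theorem for EXP-LQR, the extremum-seeking method of Carnevale, Mimmo, and Notarstefano for Linear Quadratic Regulator (LQR) problems. We assume a controllable system, positive definite weights, a stabilizing initial gain, and a periodic dither with zero mean and suitably normalized orthogonal entries. We show that all tested gains are stabilizing and that the iterates approach any prescribed neighborhood of the optimal gain exponentially. This holds when the experiments are long enough, the dither amplitude $\delta$ is small, and the step size is below a small multiple of $\delta^2$. The proof treats one dither period as one inexact gradient step and needs no averaging theorem. We also show that the step-size threshold must depend on $\delta$, as it does in the original proof but not in the printed statement.

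## I. Introduction

Policy search solves LQR problems by treating the cost as a function of the feedback gain. This function is gradient dominated and has compact sublevel sets [2], [3], so gradient descent finds the optimal gain. EXP-LQR [1] replaces the gradient with one truncated cost per iteration, evaluated at a periodically perturbed gain and passed through a filter. The main result [1, Theorem 2] asserts practical exponential convergence with stabilizing gains throughout.

The proof in [1], the only one we know, has three layers. First, a general averaging theorem is obtained from a change of variables, a Gronwall estimate, and a restart argument. Next, a composite Lyapunov function is built for the averaged gain and filter. Finally, the two results are combined.

Other periodic schemes have been analyzed by summing their updates over a period. Deterministic perturbation cycles were used for stochastic approximation in [4]. The closest argument to ours is in [5], which sums over a cycle under the same two dither conditions, but uses vanishing step sizes and assumes bounded iterates. In [6], a period of a different algorithm is expanded as a gradient step, for globally defined costs. For quantitative analyses of extremum seeking, see also [7] on quadratic maps and the one-period Lyapunov inequality of [8] for scalar maps.

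The contribution of this paper is a direct proof for EXP-LQR, based on three observations.

1. The filter state is a convex combination of its initial value and past costs, so it stays bounded. Its value at the start of a period cancels against the zero-mean dither. Hence the filter needs no Lyapunov function.
2. The truncated cost converges together with its derivatives. Hence the truncation error is never divided by $\delta$.
3. One period is then an inexact gradient step. A single induction gives both stability and the rate, without a comparison trajectory.

The summation over a period is borrowed from the works above. The descent estimate is the standard one for gradient-dominated functions [9] with biased gradients [10]. The LQR facts in Lemma 2 come from [2], [3], and we reprove them for completeness.

One correction to the statement is unavoidable. As printed, [1, Theorem 2] has a step-size threshold independent of $\delta$, and in that form it is false (Remark 2). Its proof chooses $\delta$ first, and then the horizon and the step size. We prove all the conclusions in that order of choice. In addition, our horizon is independent of $\delta$ and our threshold has the form $c\delta^2$. The order $\delta^2$ cannot be improved in general if the horizon and the convergence constants are independent of $\delta$ (Proposition 1).

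Section II sets up the problem, Section III states the results, and Section IV proves the theorem. The Appendix contains the proofs of the three lemmas and of Proposition 1.

*Notation:* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the operator norm, and $\rho(\cdot)$ for the spectral radius. The set $\mathcal B_r(X)$ is the closed ball with center $X$ and radius $r$. Superscripts on the algorithm variables are iteration indices.

## II. Problem Setup

Consider the system $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The stage cost is $\frac12(x_t^\top Qx_t+u_t^\top Ru_t)$, and $x_0$ is uniform on the unit sphere.

**Assumption 1 (System and Weights).** $(A,B)$ is controllable, and $Q$ and $R$ are symmetric positive definite.

Let $A_K:=A+BK$ and $\mathcal K:=\{K\in\mathbb R^{m\times n}\mid\rho(A_K)<1\}$. This set is open because $\rho$ is continuous. The expected cost of $u_t=Kx_t$ over $T$ steps is the polynomial

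$$
J_T(K):=\frac1{2n}\sum_{t=0}^{T-1}\operatorname{Tr}\big[(A_K^t)^\top(Q+K^\top RK)A_K^t\big].\tag{1}
$$

On $\mathcal K$, let $J:=\lim_{T\to\infty}J_T$. We take only one fact from classical LQR theory [11]: under Assumption 1, the optimal gain $K^\star$ belongs to $\mathcal K$ and minimizes $J$ there. We write

$$
V(K):=J(K)-J(K^\star),\qquad G(K):=\nabla J(K).
$$

The algorithm has access to values of $J_T$, but not to $A$, $B$, $Q$, or $R$.

## III. EXP-LQR: Algorithm and Convergence Properties

Given a step size $\gamma>0$, an amplitude $\delta>0$, and dither matrices $D^k\in\mathbb R^{m\times n}$, EXP-LQR measures $y^k:=J_T(K^k+\delta D^k)$ and sets

$$
z^{k+1}=z^k+\gamma(y^k-z^k),\tag{2a}
$$

$$
K^{k+1}=K^k-\frac{2\gamma}{\delta}(y^k-z^k)D^k.\tag{2b}
$$

**Assumption 2 (Dither).** The sequence $D^k$ has period $N$ and satisfies

$$
\sum_{k=1}^{N}D^k=0,\qquad\sum_{k=1}^{N}\langle X,D^k\rangle D^k=\frac N2X\quad\text{for all }X\in\mathbb R^{m\times n}.\tag{3}
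$$

By periodicity, (3) holds over any $N$ consecutive indices.

**Remark 1.** The second identity says that the product of two dither entries sums to $N/2$ for equal indices and to $0$ for distinct ones. Thus (3) is the zero-mean and orthonormality requirement on the sinusoids in [1, Assumption 6]. Formula (12b) there misprints the value $N/2$ for distinct indices, whereas the accompanying text specifies orthogonality. We need neither the sinusoidal form nor the further condition (12c) on triple products.

**Theorem 1 (Convergence of EXP-LQR).** *Let Assumptions 1 and 2 hold, and let $r>0$ and $(z^0,K^0)\in\mathbb R\times\mathcal K$. There exist $c,\bar\delta,a_0>0$, $a\in(0,1)$, and $\bar T\in\mathbb N$ with the following property. Whenever $\delta\in(0,\bar\delta)$, $\gamma\in(0,c\delta^2)$, and $T\ge\bar T$, the trajectory of (2) is bounded and, for every $k\in\mathbb N$,*

$$
K^k+\delta D^k\in\mathcal K,\tag{4a}
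$$

$$
\|K^k-K^\star\|\le a_0(1-\gamma a)^k+r.\tag{4b}
$$

*The constant $a$ depends only on $(A,B,Q,R)$, and $a_0$ depends only on these matrices and $K^0$.*

We prove Theorem 1 in Section IV-C. The next two statements explain the range of $\gamma$ and are not used in that proof.

**Remark 2 (The Threshold Must Depend on $\delta$).** Take any $z^0\ne J(K^0)$, any $\gamma\in(0,1)$, and any $T$ large enough that $J_T(K^0)\neq z^0$. Let $k$ be the first index with $D^k\ne0$. Then $K^k=K^0$, and

$$
J_T(K^0)-z^k=(1-\gamma)^k\big(J_T(K^0)-z^0\big)
$$

is nonzero and independent of $\delta$. By (2b), $\|K^{k+1}\|\to\infty$ as $\delta\to0$, which violates (4b). So (4b) cannot hold on a whole rectangle $(\gamma,\delta)\in(0,\bar\gamma)\times(0,\bar\delta)$. The threshold constructed in [1, Appendix A] does depend on $\delta$, through a bound on a vector field containing the factor $1/\delta$.

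**Proposition 1 (Sharpness of the Order $\delta^2$).** *Let Assumptions 1 and 2 hold, with $K^0\in\mathcal K\setminus\{K^\star\}$ and $z^0=J(K^0)$. Let $r>0$ be so small that $\mathcal B_{2r}(K^\star)\subset\mathcal K$ and $J<J(K^0)$ on this ball. For all $a_0>0$ and $a\in(0,1)$, there is $\Lambda>0$ with the following property. For each sufficiently large $T$, the bound (4b) fails at some $k$ when $\gamma=\Lambda\delta^2$ and $\delta$ is sufficiently small.*

See Appendix D for the proof.

## IV. Stability Analysis

Section IV-A collects the properties of the cost, Section IV-B describes one dither period, and Section IV-C iterates over periods. Assumptions 1 and 2 are in force from now on.

### A. Preliminary Results on the Cost

**Lemma 1 (Truncation).** *The function $J$ is $C^2$ on $\mathcal K$. As $T\to\infty$, $J_T$ and its first two derivatives converge to those of $J$, uniformly on compact subsets of $\mathcal K$.*

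**Lemma 2 (Growth and Gradient Dominance).** *The sublevel sets of $V$ in $\mathcal K$ are compact. There are $\psi>0$ and $a\in(0,\frac12]$ such that, for all $K\in\mathcal K$,*

$$
\psi\|K-K^\star\|^2\le V(K),\qquad 4aV(K)\le\|G(K)\|^2.\tag{5}
$$

These lemmas are proved in Appendices A and B.

### B. One-Period Analysis

Fix $(z^0,K^0)$. By Lemma 2, the set

$$
\mathcal S:=\{K\in\mathcal K\mid V(K)\le V(K^0)+1\}
$$

is compact. Choose $r_0>0$ such that the compact set $\mathcal U:=\bigcup_{K\in\mathcal S}\mathcal B_{r_0}(K)$ lies in $\mathcal K$. By Lemma 1, some $L\ge\max\{1,|z^0|\}$ bounds $|J_T|$, $\|\nabla J_T\|$, and $\|\nabla^2J_T\|_2$ on $\mathcal U$ for every $T$. The same bounds then hold for $J$. Put

$$
d:=\max_k\|D^k\|,\qquad b:=(4LN+1)d.
$$

None of these objects depends on $\gamma$, $\delta$, or $T$. We measure all errors by the single quantity

$$
\eta:=\delta+\frac{\gamma}{\delta^2}+\varepsilon_T,\qquad\varepsilon_T:=\max_{K\in\mathcal S}\|\nabla J_T(K)-G(K)\|.
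$$

**Lemma 3 (One Period Is a Gradient Step).** *There is $C>0$, independent of $\gamma$, $\delta$, $T$, and $k$, with the following property. If $\eta\le\min\{1,r_0/b\}$, $K^k\in\mathcal S$, and $|z^k|\le L$, then*

$$
|z^j|\le L\quad\text{and}\quad K^j,\;K^j+\delta D^j\in\mathcal B_{b\delta}(K^k)\subset\mathcal U\tag{6}
$$

*for $k\le j\le k+N$, and*

$$
K^{k+N}=K^k-\gamma N\big(G(K^k)+e\big)\quad\text{with }\|e\|\le C\eta.\tag{7}
$$

The proof, in Appendix C, consists of an induction over the period and one Taylor expansion.

### C. Proof of Theorem 1

Take $a$ and $\psi$ from Lemma 2, and set

$$
C':=b+\frac{C}{2\sqrt{a\psi}},\qquad\bar\eta:=\min\Big\{\frac{r_0}{b},\ \frac1{LN},\ \frac{2\sqrt a}{C},\ \frac r{C'}\Big\}.
$$

Let $c=\bar\delta=\bar\eta/3$. By Lemma 1, there is $\bar T$ such that $\varepsilon_T\le\bar\eta/3$ for all $T\ge\bar T$. The parameters allowed in the theorem then satisfy $\gamma\le\eta\le\bar\eta\le1$. In particular,

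$$
h:=\gamma N\le\frac1L\le1,\qquad\xi:=\frac{C\eta}{2\sqrt a}\le1.
$$

Suppose that $K^k\in\mathcal S$ and $|z^k|\le L$, as is the case for $k=0$. Write $G=G(K^k)$. By (6), the segment from $K^k$ to $K^{k+N}$ lies in $\mathcal U$. Hence

$$
\begin{aligned}
V(K^{k+N})&\overset{(a)}{\le}V(K^k)-h\langle G,G+e\rangle+\tfrac h2\|G+e\|^2\\
&=V(K^k)-\tfrac h2\|G\|^2+\tfrac h2\|e\|^2\\
&\overset{(b)}{\le}(1-2ah)V(K^k)+2ah\,\xi^2.
\end{aligned}\tag{8}
$$

Here $(a)$ follows from Taylor's formula, (7), and $Lh\le1$, while $(b)$ follows from (5) and $\|e\|\le C\eta$.

The last line of (8) is a convex combination of $V(K^k)$ and $\xi^2\le1$. Thus $K^{k+N}\in\mathcal S$, and $|z^{k+N}|\le L$ by (6). By induction, (6) and (8) hold for every multiple $k$ of $N$. In particular, (6) proves boundedness and (4a).

Iterating (8) and using Bernoulli's inequality $1-2ah\le(1-\gamma a)^{2N}$, we obtain

$$
V(K^{\ell N})\le(1-\gamma a)^{2\ell N}V(K^0)+\xi^2\qquad\text{for all }\ell\in\mathbb N.\tag{9}
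$$

Now let $k=\ell N+i$ with $0\le i<N$, and note that $(1-\gamma a)^i\ge1-ah\ge\frac12$. Then (6), (5), and (9) give

$$
\|K^k-K^\star\|\le b\delta+\sqrt{V(K^{\ell N})/\psi}\le2\sqrt{V(K^0)/\psi}\,(1-\gamma a)^k+C'\eta.
$$

Since $C'\eta\le r$, the bound (4b) holds with $a_0:=2\sqrt{(V(K^0)+1)/\psi}$. ∎

## V. Conclusions

We derived the convergence of EXP-LQR from one descent inequality per dither period. Under Assumptions 1 and 2, from a stabilizing initial gain, the residual error is $O(\delta+\gamma/\delta^2+\varepsilon_T)$ whenever this sum is small. The filter enters the proof only through its boundedness and its slow variation.

## Appendix

### A. Proof of Lemma 1

On a given compact subset of $\mathcal K$, choose $\theta$ with $\max_K\rho(A_K)<\theta<1$. Cauchy's formula

$$
A_K^t=\frac1{2\pi\mathrm i}\oint_{|\lambda|=\theta}\lambda^t(\lambda I-A_K)^{-1}\,d\lambda
$$

gives $\|A_K^t\|=O(\theta^t)$ uniformly on that set.

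A first or second partial derivative of $A_K^t$ with respect to $K$ is a sum of at most $t^2$ products. Each product contains at most two constant factors and at most three powers of $A_K$, whose exponents add up to at least $t-2$. Therefore the $t$-th term of (1) and its first two derivatives are uniformly $O((1+t)^2\theta^{2t})$. These bounds are summable, so the Weierstrass test and termwise differentiation give the claim. ∎

### B. Proof of Lemma 2

We use the cost-difference identity of [2]. For $K\in\mathcal K$, define

$$
P_K:=\sum_{t\ge0}(A_K^t)^\top(Q+K^\top RK)A_K^t,\qquad W_K:=\sum_{t\ge0}A_K^t(A_K^t)^\top\succeq I,
$$

$$
E_K:=RK+B^\top P_KA_K,\qquad H_K:=R+B^\top P_KB\succeq R.
$$

Then $2nJ(K)=\operatorname{Tr}P_K$ and $P_K=Q+K^\top RK+A_K^\top P_KA_K$. Subtracting the latter equation from the one for $K'=K+\Delta\in\mathcal K$ gives

$$
P_{K'}-P_K=A_{K'}^\top(P_{K'}-P_K)A_{K'}+\Delta^\top E_K+E_K^\top\Delta+\Delta^\top H_K\Delta.
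$$

We iterate this identity and take traces to get

$$
2n\big(J(K')-J(K)\big)=2\langle\Delta,E_KW_{K'}\rangle+\operatorname{Tr}(\Delta^\top H_K\Delta W_{K'}).\tag{10}
$$

The matrix $W_K$ is continuous in $K$, by the uniform bound in Appendix A. Letting $\Delta\to0$ in (10) therefore shows that $G(K)=E_KW_K/n$. It follows that $\|E_K\|\le n\|G(K)\|$. In particular, $E_{K^\star}=0$, because $K^\star$ minimizes $J$ on an open set.

Taking $K=K^\star$ in (10) gives the first inequality of (5), with $\psi:=\lambda_{\min}(R)/(2n)$. Taking instead $K'=K^\star$ and dropping the nonnegative trace gives

$$
V(K)\le\|W_{K^\star}\|_2\,\|G(K)\|\,\|K-K^\star\|\le\|W_{K^\star}\|_2\,\|G(K)\|\sqrt{V(K)/\psi}.
$$

This yields the second inequality, with $a:=\min\{\frac12,\ \psi/(4\|W_{K^\star}\|_2^2)\}$.

Finally, each sublevel set is bounded by (5). Since $\|A_K^t\|\ge\rho(A_K)^t$, we also have

$$
2nJ(K)\ge\frac{\lambda_{\min}(Q)}{1-\rho(A_K)^2}.
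$$

So $\rho(A_K)$ stays away from $1$ on a sublevel set, and all limit points of that set lie in $\mathcal K$. As $J$ is continuous on $\mathcal K$, the set is closed. ∎

### C. Proof of Lemma 3

Since $\eta\le1$, we have $\delta\le\eta$ and $\gamma\le\gamma/\delta\le\eta\delta\le1$. We show by induction on $j\in\{k,\dots,k+N\}$ that

$$
|z^j|\le L,\qquad\|K^j-K^k\|\le4Ld(j-k)\eta\delta.\tag{11}
$$

This is true for $j=k$. If it is true for $j$, then $\|K^j-K^k\|+\delta d\le b\delta\le r_0$. This gives (6) at $j$, and hence $|y^j|\le L$. Therefore

$$
|z^{j+1}|=|(1-\gamma)z^j+\gamma y^j|\le L,\qquad\|K^{j+1}-K^j\|\le4Ld\gamma/\delta\le4Ld\eta\delta,
$$

which completes the induction. By (2a), we also have $|z^j-z^k|\le2LN\gamma\le2LN\eta\delta$.

Taylor's formula on $\mathcal B_{b\delta}(K^k)$ now gives

$$
y^j-z^j=\big(J_T(K^k)-z^k\big)+\delta\langle\nabla J_T(K^k),D^j\rangle+\omega^j,\tag{12}
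$$

where

$$
|\omega^j|\le L\|K^j-K^k\|+\tfrac L2b^2\delta^2+|z^j-z^k|\le C_0\eta\delta
$$

and $C_0:=4L^2dN+Lb^2/2+2LN$.

Multiply (12) by $-2\gamma D^j/\delta$ and sum over $j=k,\dots,k+N-1$. By (2b), the left-hand side becomes $K^{k+N}-K^k$. By (3), the first term on the right vanishes and the second becomes $-\gamma N\nabla J_T(K^k)$. Thus (7) holds with

$$
e=\nabla J_T(K^k)-G(K^k)+\frac2{N\delta}\sum_{j=k}^{k+N-1}\omega^jD^j.
$$

Since $\|e\|\le\varepsilon_T+2dC_0\eta$, we can take $C:=1+2dC_0$. ∎

### D. Proof of Proposition 1

Let $\sigma:=J(K^0)-\max_{\mathcal B_{2r}(K^\star)}J>0$. Choose $\tau>0$ with $a_0\exp(-a\tau)\le r$, and then $\Lambda>2(\tau+1)/\sigma$. Put $w^k:=z^k-J_T(K^k)$, and fix any $T$ large enough that $w^0\le1/\Lambda$.

Suppose that (4b) holds for all $k$ along a sequence $\delta\to0$ with $\gamma=\Lambda\delta^2$. Then the gains stay in a fixed ball. Since $J_T$ is a polynomial, $y^k$ and $z^k$ are uniformly bounded for small $\delta$. All $O(\cdot)$ terms below are therefore uniform in $k$ and $\delta$.

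We expand one period to second order, in the manner of [6]. Fix $k$, and let $g:=\nabla J_T(K^k)$ and $s_j:=\langle g,D^j\rangle$. The indices $i,j$ range over $\{k,\dots,k+N-1\}$. From (2), we get $K^j-K^k=O(\delta)$ and $z^j-z^k=O(\delta^2)$, so $z^j-y^j=w^k+O(\delta)$. Substituting this in (2b) and applying Taylor's formula gives

$$
z^j-y^j=w^k-\delta s_j-2\Lambda\delta w^k\sum_{i<j}s_i+O(\delta^2).
$$

Since the dither has zero mean, it follows that

$$
K^{k+N}-K^k=-2\gamma\sum_j\Big(s_j+2\Lambda w^k\sum_{i<j}s_i\Big)D^j+O(\delta^3).
$$

By (3), $\sum_js_j=0$, and so $-2\sum_{i<j}s_is_j=\sum_js_j^2=N\|g\|^2/2$. Hence

$$
\begin{aligned}
J_T(K^{k+N})-J_T(K^k)&=\gamma N(\Lambda w^k-1)\|g\|^2+O(\delta^3),\\
z^{k+N}-z^k&=-\gamma Nw^k+O(\delta^3).
\end{aligned}\tag{13}
$$

The increment $w^{k+N}-w^k$ is thus always $O(\delta^2)$, and it is at most $-N\delta^2+O(\delta^3)$ when $w^k\ge1/\Lambda$. For small $\delta$, it follows that $w^k\le2/\Lambda$ at every multiple $k$ of $N$. For these $k$, summing the second line of (13) yields

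$$
J_T(K^k)=z^k-w^k\ge J(K^0)-\frac{2(\gamma k+1)}{\Lambda}-O(k\delta^3).
$$

Let $k$ be the first multiple of $N$ with $\gamma k\ge\tau$. Then (4b) places $K^k$ in $\mathcal B_{2r}(K^\star)$, so $J_T(K^k)\le J(K^k)\le J(K^0)-\sigma$. As $\delta\to0$, we have $\gamma k\to\tau$ and $k\delta^3\to0$. We conclude that $\sigma\le2(\tau+1)/\Lambda$, which contradicts the choice of $\Lambda$. ∎
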